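# A Decision Procedure for Impossibility Theorems, and Its Limits: Ranking Sets of Objects under Independence Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Geist and Endriss finds impossibility theorems about ranking sets of objects by testing axioms on small domains. When it finds none, it leaves open whether one appears on a larger domain. We give an algorithm that settles this question for all domain sizes at once. It applies to every finite set of *flat* axioms, a syntactic class containing all 20 axioms of Geist and Endriss, provided the set requires a weak order and includes strict independence, monotone independence, or ordinary independence together with Kelly's principle. The algorithm returns either the least domain size at which the axioms conflict or one explicit ranking that satisfies them on every finite domain. The main step is a structure theorem: a neutral weak order on finite sets of rationals is definable from first-order logic and comparison of cardinalities if and only if its comparisons always stabilise as common objects are added. We also list all neutral weak orders that satisfy independence and Kelly's principle. Finally, we show that the problem is undecidable under ordinary independence alone, under dominance alone, and under strict independence without completeness or without flatness.

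## 1. Introduction

An agent who can rank individual objects often has to compare sets of them: the possible outcomes of two actions, the tied winners of two elections, or two bundles of goods. The literature on *ranking sets of objects* studies the principles that such comparisons should obey (Barberà, Bossert, & Pattanaik, 2004).

Its best-known results are negative. *Independence* asks that adding the same object to two sets should not reverse a strict preference between them. *Dominance* asks that a new best object should improve a set and a new worst object should worsen it. Kannai and Peleg (1984) showed that no weak order satisfies both once there are six objects. With *strict independence*, three objects suffice (Barberà & Pattanaik, 1984).

Building on work of Tang and Lin (2009), Geist and Endriss (2011) automated the discovery of such theorems. They identified a class of axioms, the *existentially set-guarded* (ESG) sentences, for which a conflict on one domain persists on all larger ones. Using a SAT solver on up to eight objects, they found 84 impossibility theorems, all but one involving some form of independence.

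As they point out in their footnote 7, this method is one-sided. A satisfiable instance says nothing about larger domains, so the search cannot tell a consistent set of axioms from one whose conflict has not yet appeared. In this paper we ask when it can be turned into a decision procedure.

Our main result (Theorem 5) gives such a procedure. We call an ESG axiom *flat* if no set quantifier occurs inside an existential quantifier. Consistency on all finite domains is decidable for finite sets of flat axioms that require a weak order and bound the number of times a comparison can change as common objects are added. Strict independence and monotone independence each impose such a bound. The procedure also covers ordinary independence combined with Kelly's principle, simple dominance, or dominance. The other axioms in the set may be arbitrary flat sentences. To our knowledge, this is the first decision procedure for consistency on all domain sizes in this setting.

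The proof shows that such axioms, when consistent, have a model with a finite description. First, neutrality can be added to any consistent set of ESG axioms (Theorem 1). Second, every neutral weak order compares sets lexicographically by certain order statistics (Theorem 2). There are still uncountably many such orders. The central step is the *Definability Theorem* (Theorem 3): those whose comparisons stabilise under common additions are exactly those definable from first-order logic and comparison of cardinalities. Under independence and Kelly's principle we obtain an explicit list (Theorem 4). Four undecidability results (Theorem 6) show that none of the hypotheses of the main result can simply be removed.

Several ingredients have precedents. Passing to order-invariant models is the idea behind the decision procedure of Ramsey (1930). For sets of one fixed size, the lexicographic form is essentially known from canonical ordering theorems (Nešetřil, Prömel, Rödl, & Voigt, 1982), from the Rational Domination Lemma of Bojańczyk, Kiefer, and Lhote (2019), and from results on rank dictatorship in welfare economics (Gevers, 1979). Our task is to control all sizes simultaneously. Neutrality has been *assumed* in individual impossibility and characterisation theorems (Barberà, Barrett, & Pattanaik, 1984; Pattanaik & Peleg, 1984). The closest algorithmic work is that of Maly, Truszczyński, and Woltran (2019) and Maly (2022), who fix the axioms and take a finite family of sets as input. Here the axioms are the input and the domain is unbounded.

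Section 2 fixes the framework. Section 3 reduces the problem to neutral rankings and describes them. Section 4 proves the Definability Theorem and the explicit classification. Section 5 presents the decision procedure and its limits, and Section 6 concludes.

## 2. Ranking Sets of Objects

### 2.1 Formal Framework

A *domain* is a finite nonempty linearly ordered set $X$, in which larger objects are better. We consider relations $\succeq$ on the nonempty subsets of $X$, with strict part $\succ$ and symmetric part $\sim$. We write (WO) for the axioms saying that $\succeq$ is a weak order, i.e., reflexive, complete and transitive. For a weak order, the *verdict* $v(A,B)\in\{\succ,\sim,\prec\}$ records how $A$ compares with $B$. The elements of a $k$-set $A$ are written $a_1<\dots<a_k$, and similarly for $B$.

Axioms are sentences of the two-sorted language of Geist and Endriss (2011). It has variables for objects and for nonempty sets. Its relations are equality, the order on objects, $\succeq$, $\in$, $\subseteq$, disjointness, even cardinality and equal cardinality. Its functions are union, singleton, and replacement $(A\setminus\{a\})\cup\{b\}$. Every symbol other than $\succeq$ has its natural meaning.

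**Definition 1.** *ESG formulas* are built from quantifier-free formulas by conjunction, disjunction, universal quantifiers of either sort, and guarded quantifiers $\exists y\,(y\in t\wedge\cdots)$, where $t$ is a set term not containing $y$. An ESG sentence is *flat* if no set quantifier lies in the scope of an existential quantifier. It is *universal* if it has no existential quantifier.

Each of the 20 axioms of Geist and Endriss begins with all its set quantifiers, and is flat once implications are rewritten as disjunctions. We use their *Preservation Theorem* in the following form: if a relation satisfies an ESG sentence on $X$, then its restriction satisfies that sentence on every nonempty $Y\subseteq X$.

**Definition 2.** A set $\Gamma$ of ESG axioms is *possible* if on every domain some relation satisfies it. Otherwise, the least size of a domain on which no relation does so is its *critical size*.

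Thus $\Gamma$ yields an impossibility theorem exactly when it is not possible.

### 2.2 Independence and Dominance

We use ordinary, strict and monotone independence. For all $A,B$ and $x\notin A\cup B$:

$$
\begin{array}{ll}
(\text{IND}) & A\succ B\ \Rightarrow\ A\cup\{x\}\succeq B\cup\{x\},\\
(\text{strictIND}) & A\succ B\ \Rightarrow\ A\cup\{x\}\succ B\cup\{x\},\\
(\text{monIND}) & A\succeq B\ \Rightarrow\ A\cup\{x\}\succeq B\cup\{x\}.
\end{array}
$$

For $h\ge0$, the universal axiom $(\text{IND}_h)$ allows at most $h$ changes of verdict. It says that whenever $E_1\subseteq\dots\subseteq E_{h+1}$ are disjoint from $A\cup B$, some two consecutive terms of

$$v(A,B),\ \ v(A\cup E_1,B\cup E_1),\ \ \dots,\ \ v(A\cup E_{h+1},B\cup E_{h+1})$$

are equal. For weak orders, (strictIND) implies $(\text{IND}_1)$, because strict verdicts persist. So does (monIND), under which indifference persists and a strict verdict can only change into indifference.

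The remaining axioms relate $\succeq$ to the order on objects:

$$
\begin{array}{ll}
(\text{EXT}) & x\ge y\iff\{x\}\succeq\{y\},\\
(\text{SDom}) & x>y\ \Rightarrow\ \{x\}\succ\{x,y\}\succ\{y\},\\
(\text{GF}) & x>\max A\Rightarrow A\cup\{x\}\succ A,\quad\text{and}\quad x<\min A\Rightarrow A\succ A\cup\{x\},\\
(\text{KEL}) & \min A>\max B\ \Rightarrow\ A\succeq B.
\end{array}
$$

These are extension, simple dominance, dominance (the Gärdenfors principle), and a weak form of the principle of Kelly (1977). All can be written as flat sentences. Kelly's principle is a minimal requirement when sets represent uncertain outcomes.

**Lemma 1.** *For weak orders satisfying* (IND), *each of* (GF) *and* (SDom) *implies* (KEL).

*Proof.* Clearly (GF) implies (SDom). Under (SDom) we have $A\sim\{a_1,a_k\}$ for every $k$-set $A$, as observed by Bossert, Pattanaik, and Xu (2000). Indeed, for $k\ge3$, induction gives $A\setminus\{a_k\}\succ\{a_1\}$ and $\{a_k\}\succ A\setminus\{a_1\}$. Add $a_k$ to the first pair and $a_1$ to the second. It follows that $\min A>\max B$ implies $A\succeq\{\min A\}\succ\{\max B\}\succeq B$. □

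## 3. Reduction to Neutral Rankings

Models of $\Gamma$ on different domains need not resemble each other. In this section we replace them by a single relation on the family $\mathcal F$ of finite nonempty subsets of $\mathbb Q$. Such a relation *satisfies* an axiom if its restriction to every finite domain does.

### 3.1 The Neutrality Theorem

The *pattern* of a pair $(A,B)$ is the word obtained by reading $A\cup B$ in increasing order and writing $\mathsf a$, $\mathsf b$ or $\mathsf c$ for an object in $A\setminus B$, $B\setminus A$ or $A\cap B$, respectively. A relation is *neutral* if the truth of $A\succeq B$ depends only on this pattern. The pattern records exactly the comparisons between members of $A$ and members of $B$. So this is the usual neutrality axiom, which Geist and Endriss had to leave outside their language.

**Theorem 1** (Neutrality Theorem). *A set $\Gamma$ of ESG axioms is possible if and only if some neutral relation on $\mathcal F$ satisfies it.*

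*Proof.* Sufficiency is immediate. Suppose $\Gamma$ is possible, fix $m$, and take a model on a large domain. Colour each nonempty subset $Y$ of size at most $m$ by the restriction of $\succeq$ to $Y$, transported in an order-preserving way to $\{1,\dots,|Y|\}$. The number of colours is bounded in terms of $m$.

If the domain is large enough, Ramsey's Theorem gives an $m$-set $H$ in which subsets of equal size have equal colours. The restriction to $H$ is neutral, since $A\succeq B$ is determined by the pattern and the colour of $A\cup B$. It satisfies $\Gamma$ by the Preservation Theorem.

The neutral models on the domains $\{1,\dots,m\}$, ordered by restriction, therefore have finite nonempty levels. König's Lemma gives an infinite branch, which assigns one truth value to every pattern. Use these values to define $\succeq$ on $\mathcal F$. Each finite restriction is isomorphic to a model on the branch. □

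### 3.2 A Lexicographic Normal Form

From now on, a *ranking* is a neutral weak order on $\mathcal F$. Rankings are invariant under order automorphisms of $\mathbb Q$. The *mirror image* of a ranking compares $A$ with $B$ as the original compares $-A$ with $-B$.

Fix a ranking. We begin with the essentially known case of a single size.

**Lemma 2.** *For each $k$ there is a list $\Lambda_k=((i_1,s_1),\dots,(i_r,s_r))$ of $r=r_k\ge0$ distinct positions in $\{1,\dots,k\}$, with signs $s_t=\pm1$, such that $k$-sets are ranked by the lexicographic order of their* keys

$$\kappa(A)=(s_1a_{i_1},\dots,s_ra_{i_r}).$$

*Proof.* View $k$-sets as increasing vectors in $\mathbb Q^k$. Let $u\in\mathbb Q^k$ and let $\varepsilon>0$ be rational. If $\varepsilon\|u\|_\infty$ is less than half the least gap of $A$, the pattern of $(A+\varepsilon u,A)$ depends only on the signs of the coordinates of $u$. Call $u$ *positive*, *null* or *negative* according to the verdict on this pattern.

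Cut the segment from $B$ to $A$ into sufficiently short steps. By transitivity, $v(A,B)$ is the verdict attached to $A-B$. Consequently, negation exchanges positive and negative vectors, and sums of null vectors are null. Also, a positive vector plus a positive or null vector is positive.

Give each non-null unit vector the sign that makes it positive. For two distinct such vectors $f,f'$, the verdict on $f-\lambda f'$ is the same for all $\lambda>0$. It is not null, since $f'=(f-f')-(f-2f')$. Hence "$f-f'$ is positive" is a strict linear order. List these vectors in decreasing order as $f_1,\dots,f_r$.

Every vector has the form $\sum\lambda_tf_t$ plus a null vector. Suppose its first nonzero coefficient $\lambda_t$ is positive. Distributing $\lambda_tf_t$ among the later terms writes the sum as a sum of positive vectors. This proves the lexicographic rule. □

The *$t$-prefix* of a set consists of the first $t$ entries of its key.

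**Definition 3.** Sizes $k$ and $l$ *match to depth $t$*, where $t\le r_k,r_l$, if:

1. the first $t$ signs in $\Lambda_k$ and $\Lambda_l$ agree;
2. the same $t$-prefixes occur among $k$-sets and among $l$-sets; and
3. whenever a $k$-set and an $l$-set have different $t$-prefixes, the one with the lexicographically larger prefix is strictly better.

Let $D(k,l)$ be the greatest such $t$.

All sizes match to depth 0, and matching to a given depth implies matching to all smaller depths. Matching to depth $t$ is symmetric. It is also transitive, because between two distinct prefixes lies a third: slightly decrease the last entry of the larger one.

**Theorem 2** (Normal Form). *For every ranking and all $k,l$, there is a verdict $\tau(k,l)$ such that $v(A,B)=\tau(k,l)$ whenever a $k$-set $A$ and an $l$-set $B$ have the same $D(k,l)$-prefix.*

*Proof.* Put $t=D(k,l)$ and fix a $t$-prefix. Let $V$ be the set of objects it names, and let $Z_k$ and $Z_l$ be the families of $k$-sets and $l$-sets with this prefix. The group $G$ of order automorphisms of $\mathbb Q$ fixing $V$ pointwise acts transitively on each family. Any two $t$-prefixes are related by an automorphism, so it suffices to show that $v$ is constant on $Z_k\times Z_l$. Suppose it is not.

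If $r_l=t$, all members of $Z_l$ are indifferent. Then $v(A,B)$ does not depend on $B$, nor on $A$ by the action of $G$. Hence $r_l>t$, and similarly $r_k>t$. Every member of $Z_k$ can therefore be strictly improved and strictly worsened within $Z_k$, so both strict verdicts occur on $Z_k\times Z_l$. By the action of $G$, every $A\in Z_k$ has members of $Z_l$ strictly above and strictly below it.

Passing to the mirror image if necessary, assume that the $(t+1)$st sign of $\Lambda_l$ is $+1$. The $(t+1)$st key entry $y(B)$ of $B\in Z_l$ ranges over one of the open intervals $J$ into which $V$ divides $\mathbb Q$. For $A\in Z_k$ put

$$\gamma(A)=\sup\{y(B):B\in Z_l,\ A\succ B\}.$$

This real number lies strictly between the ends of $J$. By Lemma 2, $y(B)<\gamma(A)$ implies $A\succ B$, and $y(B)>\gamma(A)$ implies $B\succ A$.

Every automorphism fixing $A$ pointwise preserves the cut at $\gamma(A)$. Any cut at a real outside $A$ is moved by some such automorphism. So $\gamma(A)=a_j$ for some $j$. By the action of $G$, the index $j$ is independent of $A$, and $a_j$ ranges over all of $J$.

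If $A,A'\in Z_k$ and $a_j>a'_j$, choosing $y(B)$ between these values gives $A\succ B\succ A'$. The $(t+1)$st item of $\Lambda_k$ must therefore be $(j,+1)$, since otherwise we could raise $a_j$ while lowering the $(t+1)$st key entry. Thus $k$ and $l$ match to depth $t+1$, a contradiction. □

A ranking is therefore determined by the lists $\Lambda_k$ and the pairs $\pi(k,l)=(D(k,l),\tau(k,l))$. These pairs constrain each other.

**Lemma 3.** *If $D(k,l)<D(l,m)$, or if $\pi(k,l)=\pi(l,m)$, then $\pi(k,m)=\pi(k,l)$.*

*Proof.* Put $t=D(k,l)$ and consider sets $A,B,C$ of sizes $k,l,m$ with a common $t$-prefix.

In the first case, symmetry and transitivity of matching give $D(k,m)=t$. We can choose $B$ either strictly above or strictly below $C$. Since the choices of $B$ are not all indifferent, $\tau(k,l)$ is strict. Choose $B$ with $v(B,C)=\tau(k,l)$. Then $v(A,C)=\tau(k,l)$.

In the second case, $k$ and $m$ match to depth $t$, and transitivity always gives $v(A,C)=\tau(k,l)$. A constant verdict rules out matching to depth $t+1$. □

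## 4. Representing Independent Rankings in First-Order Logic

The normal form involves infinitely many choices. We now show that a weak kind of independence reduces them to finitely many.

### 4.1 The Definability Theorem

**Definition 4.** A ranking is *eventually independent* if, for all $A,B$ and all distinct $x_1,x_2,\dots$ outside $A\cup B$, the sequence

$$v(A\cup\{x_1,\dots,x_n\},\ B\cup\{x_1,\dots,x_n\})$$

is eventually constant.

Every ranking satisfying some $(\text{IND}_h)$ is eventually independent.

**Definition 5.** A *definition* is a Boolean combination of the statements $|A|\le|B|$ and $|B|\le|A|$ and of first-order sentences about the linear order $A\cup B$ with unary predicates $A$ and $B$. A ranking is *definable* if $A\succeq B$ is equivalent to some definition.

The *skeleton* of a pattern is the word left after deleting every $\mathsf c$. A pattern with a skeleton of length $m$ is specified by its *gap vector* in $\mathbb N^{m+1}$. This vector counts the letters $\mathsf c$ before, between and after the letters of the skeleton. To *truncate* a number at $T$ is to replace it by its minimum with $T$.

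**Lemma 4.** *Fix an eventually independent ranking and a skeleton containing both $\mathsf a$ and $\mathsf b$. For some $T$, truncating all entries of the gap vector at $T$ never changes the verdict.*

*Proof.* Otherwise, for every $T$ some vector $u^T$ has a different verdict from its truncation $w^T$. Pass to a subsequence on which both verdicts are constant and each coordinate of $u^T$ is constant or tends to infinity. For large $T$, the vectors $w^T$ have the same constant coordinates, and their other coordinates also tend to infinity.

We can thus choose a coordinatewise nondecreasing sequence that alternates between vectors $u^T$ and vectors $w^T$. Since $\mathbb Q$ is dense and has no endpoints, this sequence is realised by successively adding common objects to one pair of sets. Its verdicts alternate forever, a contradiction. □

**Theorem 3** (Definability Theorem). *A ranking is eventually independent if and only if it is definable.*

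*Proof.* A first-order sentence of quantifier rank $\rho$ cannot distinguish two runs of $\mathsf c$ of length at least $2^\rho$ in the same context (see, e.g., Libkin, 2004). Adding common objects preserves the skeleton and $|A|-|B|$, and the gap vector truncated at $2^\rho$ eventually stops changing. So definable rankings are eventually independent.

For the converse, fix an eventually independent ranking. Choose $T\ge1$ such that Lemma 4 holds for all skeletons of length at most 4 containing both letters.

*Step 1: The lists.* Compare a $k$-set with the set obtained by slightly raising its $i$th element. The gap vector is $(i-1,0,k-i)$. The verdict shows whether $i$ is listed in $\Lambda_k$, and with which sign.

For listed positions $i<j$, slightly increase the key entry at position $i$ and decrease that at position $j$. The skeleton has length 4 and is determined by the two signs. The gap vector is $(i-1,0,j-i-1,0,k-j)$, and the verdict shows which position is listed first. Hence:

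> $(*)$ Whether $i$ is listed, and its sign, depend only on $i-1$ and $k-i$ truncated at $T$. The order in which positions $i<j$ are listed depends only on $i-1$, $j-i-1$ and $k-j$ truncated at $T$.

Put $M=2T$. In this step and the next, let $k\ge5T+1$. Call the positions $M<i\le k-M$ *central* and the others *outer*. Identify an outer position across different sizes by its nearer end and its distance from that end. By $(*)$, the listed outer positions, their signs and their relative order do not depend on $k$.

Again by $(*)$, the positions $T<i\le k-T$ are either never listed, or always listed with one common sign. In the latter case, adjacent ones are always listed in the same order. So they are listed monotonically, in a direction independent of $k$. Mirroring preserves eventual independence and definability, so we may assume that this direction is increasing.

A listed outer position then comes before all central positions or after all of them, independently of $k$. If it lies in the range $T<i\le k-T$, this follows from monotonicity. Otherwise at least $T$ positions separate it from each central position, and $(*)$ applies. Therefore

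$$\Lambda_k=P\cdot C_k\cdot S.$$

Here $P$ and $S$ are fixed lists of signed outer positions. Either $C_k$ lists all central positions in increasing order with a fixed sign, or $C_k$ is empty for all $k$. In the second case we take $S$ to be empty too. Put $p=|P|$ and $q_k=p+|C_k|$.

*Step 2: Consecutive sizes.* Write $d_k=D(k,k+1)$ and $\tau_k=\tau(k,k+1)$. We claim that $\tau_k$ is eventually constant, and that either $d_k$ or $r_k-d_k$ is eventually constant.

Take a $k$-set $A$ and put $B=A\cup\{y\}$, where $a_{k-M}<y<a_{k-M+1}$. The two sets have the same outer elements, and $y$ is the last central element of $B$. Their keys therefore agree in the first $q_k$ entries.

For $1\le t\le q_k$, form $A^+$ and $A^-$ by slightly increasing and decreasing the $t$th key entry of $A$. Then

$$d_k\ge t\iff v(A^+,B)\ne v(A^-,B).\tag{1}$$

Indeed, if $d_k\ge t$ the two verdicts are strict and opposite, and otherwise both equal $\tau_k$.

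The pairs in (1) have skeletons of length 3. If the moved element has position $i$, their gap vector is

$$
\begin{array}{ll}
(i-1,\ 0,\ k-M-i,\ M)&\text{if } i\le k-M,\\
(k-M,\ i-k+M-1,\ 0,\ k-i)&\text{if } i>k-M.
\end{array}
$$

For each $t\le p$, the skeletons and the truncated vector are independent of $k$. For $p<t\le q_k-T$, they are independent of both $k$ and $t$. By (1), one of the following two cases holds.

*Case I: $d_k$ equals a constant $d\le p$.* Then $\tau_k=v(A,B)$. Adding a common object between $a_{k-M}$ and $y$ turns this pair into a pair of the same form for $k+1$. By eventual independence, $\tau_k$ is eventually constant.

*Case II: $C_k$ is nonempty and $d_k\ge q_k-T\ge p+1$ for all $k$.* Then $e_k=r_k-d_k$ lies between $0$ and $T+|S|$. Suppose that $(e_k,\tau_k)$ takes two different values $(e,\tau)$ and $(e',\tau')$ infinitely often, where $e\le e'$. Fix $k$ with value $(e,\tau)$.

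Choose a $k$-set $A$ and a $(k+1)$-set $B$ that have the same $(r_k-e')$-prefix and satisfy $v(A,B)\ne\tau'$. If $e=e'$, any pair with a common $d_k$-prefix will do. If $e<e'$, let the keys first differ at entry $d_k$, in a suitable direction.

Since $r_k-e'\ge p+1$, we have $a_{M+1}=b_{M+1}$. Add common objects one at a time just below this element, above all smaller members of the original $A\cup B$. After $j$ additions, both keys have acquired the same $j$ new entries directly after their first $p$ entries. Moreover, $r_{k+j}=r_k+j$.

The verdict is therefore the original one whenever $(e_{k+j},\tau_{k+j})=(e,\tau)$, and it is $\tau'$ whenever $(e_{k+j},\tau_{k+j})=(e',\tau')$. Both happen infinitely often, contradicting eventual independence. So $(e_k,\tau_k)$ is eventually constant, which proves the claim.

*Step 3: Arbitrary sizes.* Choose $K$ beyond which the sequences of Step 2 have stabilised. For $k\ge K$, the depth $d_k$ is constant in Case I and strictly increasing in Case II. Lemma 3 and induction on $l-k$ give

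$$\pi(k,l)=\pi(k,k+1)\qquad\text{for }K\le k<l.\tag{2}$$

Next, for every fixed $k$, the pair $\pi(k,l)$ is eventually constant in $l$. There are three possibilities.

- Some $l\ge K$ has $D(k,l)<d_l$. Then (2) and Lemma 3 give $\pi(k,l')=\pi(k,l)$ for all $l'>l$. This always happens in Case II, where $d_l$ is unbounded.
- We are in Case I and some $l\ge K$ has $D(k,l)>d$. Then Lemma 3 gives $\pi(l',k)=\pi(l',l)$ for all $l'>l$. By (2), this does not depend on $l'$.
- We are in Case I and $D(k,l)=d$ for all $l\ge K$. Choose a $k$-set $A$ and $l$-sets $B_l$, all with one $d$-prefix. By (2), the sequence $(B_l)$ is monotone in the ranking. Hence $\tau(k,l)=v(A,B_l)$ is eventually constant.

It follows that the pairs $(k,l)$ fall into finitely many classes, each described by comparing $k$ and $l$ with each other and with constants. On each class, $\tau$ is constant. On each class, $D$ is a constant, $r_k$ minus a constant, or $r_l$ minus a constant. (On the diagonal, $D=r_k$ and $\tau$ is $\sim$.)

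*Step 4: The definition.* Call $a_{i_1},\dots,a_{i_r}$ the *reading* of $A$. By $(*)$, first-order formulas express that an object occurs in the reading with a given sign, and that one object precedes another there. These formulas work for all sizes.

Two objects $x$ and $y$ occupy the first place at which the readings of $A$ and $B$ differ exactly when they occur in the respective readings, are distinct, and have the same predecessors in the same order. This is a first-order condition. It is also first-order that this place is at most a given constant, or that a given number of entries follow it in one of the readings.

On each class from Step 3, we can therefore express that the readings first differ at a place at most $D(|A|,|B|)$. If they do, the verdict is given by the order of $x$ and $y$ and their common sign. If they do not, it is the constant $\tau$, by Theorem 2. Each class is itself described by a definition, so the ranking is definable. □

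### 4.2 Independence under Complete Uncertainty

Ordinary independence allows a strict verdict to disappear and reappear indefinitely. Kelly's principle prevents this, and leaves few enough rankings to list them.

For $r\in\{1,2,\dots,\infty\}$, let $L_r$ compare the sequences of the $r$ smallest elements lexicographically, padding short sequences with $+\infty$. For finite $r$, let $L_r^+$ refine $L_r$ by placing each $r$-set above the larger sets tied with it. Let $L_1^-$ refine $L_1$ by placing each singleton below the larger sets tied with it.

The *dual* of a ranking is given by $A\succeq^*B\iff -B\succeq -A$. Duality preserves (IND), (KEL) and (SDom). All the rankings just introduced, and their duals, are definable.

**Theorem 4.** *The rankings satisfying* (IND) *and* (KEL) *are exactly total indifference, the rankings $L_r$ $(1\le r\le\infty)$, $L_r^+$ $(1\le r<\infty)$ and $L_1^-$, and their duals.*

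*Proof.* All of these satisfy (KEL). Under $L_\infty$, the worse of two distinct sets is the one containing the least element of their symmetric difference. So $L_\infty$ is a linear order satisfying (strictIND). Each strict preference of $L_r$ or $L_r^+$ also holds in $L_\infty$, and hence cannot be reversed by a common addition. Under $L_1^-$, if $A\succ B$ then $\min A\ge\min B$. This inequality survives a common addition, after which neither set is a singleton. So all the listed rankings satisfy (IND).

For the converse, we first observe:

> $(\dagger)$ In a ranking satisfying (KEL), other than total indifference, all sizes match to depth 1 with sign $+1$.

Indeed, if $D(k,l)=0$, the verdict between $k$-sets and $l$-sets is constant. By (KEL) it is $\sim$, so $r_k=r_l=0$. If every $r_k$ is zero, we thus have total indifference. Otherwise some size matches every size to depth 1, and (KEL) determines the sign.

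Now take a ranking satisfying (IND) and (KEL), other than total indifference. Call a ranking *min-led* if $\min A>\min B$ implies $A\succ B$. Let $j_k$ be the first position in $\Lambda_k$. Passing to the dual if necessary, assume $j_2=1$.

Suppose $j_k=1$ and $j_{k+1}\ge2$ for some $k\ge2$. Take a $k$-set $A$, an object $b$ with $a_1<b<a_2$, and $x>a_k$. Then $\{b\}\succ A$ but $A\cup\{x\}\succ\{b,x\}$, contrary to (IND). So every $j_k$ equals 1, and the ranking is min-led.

For $t\ge0$, define a ranking by

$$A\succeq_tB\iff V\cup A\succeq V\cup B,$$

where $V$ is any $t$-set below $A\cup B$. Suppose $\succeq_t$ is min-led. By (IND), $\min A>\min B$ implies $A\succeq_{t+1}B$. In particular, $(\dagger)$ applies to $\succeq_{t+1}$. A first position $j\ge2$ is impossible, as we could have $a_1>b_1$ and $a_j<b_j$. So $\succeq_{t+1}$ is min-led or totally indifferent.

Let $r\ge1$ be least such that $\succeq_r$ is totally indifferent, with $r=\infty$ if there is no such number. Take $A\ne B$, with longest common initial segment $V$ of size $t$. If $t<r$ and both sets continue beyond $V$, the one with the larger next element is better. If $t\ge r$ and both have more than $r$ elements, they are indifferent. It remains to compare $V$ with a proper continuation $B$ when $1\le t\le r$.

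Let $t<r$ and suppose $B\succeq V$. For $y>\min(B\setminus V)$ we get $V\cup\{y\}\succ B\succeq V$. Adding $x>y$ gives $V\cup\{y,x\}\succeq V\cup\{x\}$, although $\succeq_t$ is min-led. Hence $V\succ B$.

For $t=r$, all proper continuations of $V$ are indifferent, so neutrality leaves a single verdict to choose. If $r\ge2$, take a strict preference $V'\succ B'$ from the case $t=r-1$ and add an object below both sets. By (IND), the remaining verdict is $\sim$ or $\succ$, giving $L_r$ or $L_r^+$. If $r=1$, the third verdict gives $L_1^-$. □

**Corollary 1.** *A set of ESG axioms containing* (WO), (IND) *and* (KEL) *is possible if and only if a ranking listed in Theorem 4 satisfies it. With* (SDom) *in place of* (KEL), *it is possible if and only if $L_1^-$ or its dual satisfies it.*

*Proof.* Combine Lemma 1 with Theorems 1 and 4. Only $L_1^-$ and its dual satisfy (SDom). □

Neutrality is not assumed here. Any set of ESG axioms that excludes all the listed rankings yields, together with (WO), (IND) and (KEL), an impossibility theorem for all sufficiently large domains. For example, neither $L_1^-$ nor its dual satisfies (GF). This recovers the Kannai-Peleg Theorem, though without its critical size.

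## 5. Deciding Whether an Impossibility Theorem Exists

### 5.1 The Procedure

A finite description of a ranking is useful only if we can verify axioms against it. We use three standard facts. The finite words satisfying a monadic second-order sentence form an effectively computable regular language (Büchi, 1960). The letter-count vectors of a regular language form an effectively computable semilinear set (Parikh, 1966). Presburger arithmetic is decidable. Klaedtke and Rueß (2003) combine these facts in a similar way.

**Lemma 5.** *Given a definition $\theta$ and a flat axiom $\varphi$, one can decide whether the relation defined by $\theta$ satisfies $\varphi$ on all finite domains.*

*Proof.* By flatness, we may write $\varphi$ as $\forall A_1\cdots\forall A_m\,\psi$, where $\psi$ quantifies over objects only. Encode a domain with sets $A_1,\dots,A_m$ as a word over $\{0,1\}^m$.

Membership in a set term is a quantifier-free condition on this word. Replace each atom $t\succeq t'$ by $\theta(t,t')$, with quantifiers restricted to $t\cup t'$. Apart from comparisons of cardinalities, everything in $\psi$ is now expressible in monadic second-order logic. This includes parity.

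For a term $t$, let $U_t$ be the union, possibly empty, of the set variables occurring in it. The sets $t$ and $U_t$ differ only in objects named by variables of $t$. Hence $|t|-|U_t|$ is a bounded integer whose value is determined by quantifier-free conditions. Each comparison of cardinalities is thus a Boolean combination of quantifier-free conditions and inequalities

$$|U_t|-|U_{t'}|\le\nu,\qquad\nu\in\mathbb Z.$$

There are finitely many such inequalities. They contain no object variables and are linear in the letter counts.

Consider each assignment of truth values to these inequalities, and substitute it into $\psi$. The nonempty words that make every $A_i$ nonempty and falsify the resulting sentence form a regular language. We can decide whether one of its letter-count vectors gives the inequalities the assigned values. The axiom fails on some domain exactly when this happens for some assignment. □

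**Theorem 5** (Decision Theorem). *There is an algorithm that decides possibility for every finite set $\Gamma$ of flat axioms containing* (WO) *and at least one of the following:*

1. (strictIND), (monIND), *or* $(\text{IND}_h)$ *for some $h\ge0$;*
2. (IND) *together with one of* (KEL), (SDom) *and* (GF).

*If $\Gamma$ is possible, the algorithm returns a definition of a ranking that satisfies $\Gamma$ on every finite domain. Otherwise it returns the critical size.*

*Proof.* We interleave two searches, in the manner of McKinsey (1943). Enumerate all definitions as $\theta_1,\theta_2,\dots$. In round $n$, test whether $\Gamma$ is satisfiable on $n$ objects, and return $n$ if it is not. Otherwise use Lemma 5 to test whether $\theta_n$ satisfies every axiom in $\Gamma$, including (WO), and return $\theta_n$ if it does.

Either output is correct. If $\Gamma$ is not possible, the first test stops the algorithm at the critical size. If $\Gamma$ is possible, Theorem 1 provides a ranking that satisfies it. Under condition 1, this ranking is eventually independent, and so definable by Theorem 3. Under condition 2, it is definable by Lemma 1 and Theorem 4. The second test therefore succeeds in some round. □

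**Corollary 2.** *There is a computable function $N$ such that every set $\Gamma$ as in Theorem 5, of encoded length at most $s$, is possible if and only if it is satisfiable on $N(s)$ objects.*

*Proof.* Run the algorithm on the finitely many such sets. Take the largest critical size found, or 1 if there is none, and apply the Preservation Theorem. □

### 5.2 Limits of the Procedure

We now show what happens when a hypothesis of Theorem 5 is removed. The first three reductions below store an arbitrary set of integers in the ties between cardinalities. They adapt the idea behind the undecidability of Presburger arithmetic with an uninterpreted predicate (Downey, 1972; Horbach, Voigt, & Weidenbach, 2017). All four use the predicate for equal cardinality, which Theorem 5 also allows.

**Theorem 6.** *Possibility is undecidable, and the critical size has no computable bound, for finite sets of:*

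- (a) *universal axioms containing* (WO), (EXT) *and* (IND);
- (b) *flat axioms containing* (WO), (GF) *and* (KEL);
- (c) *universal axioms containing reflexivity, transitivity and* (strictIND);
- (d) *ESG axioms containing* (WO) *and* (strictIND).

*Proof.* A computable bound would give a decision procedure, so it suffices to prove undecidability.

Conway (1972) proved the following problem undecidable. Given a function $g$ from the positive integers to the positive integers with $g(n)/n$ periodic, and given $n_0$, does the orbit $O=\{n_0,g(n_0),g^2(n_0),\dots\}$ contain 1? If $m$ is the period, we can compute positive integers $\alpha_i,\beta_i$ with

$$g(mu+i)=\alpha_iu+\beta_i\qquad(1\le i\le m,\ u\ge0).$$

*Parts (a) to (c).* Use the abbreviations

$$[\alpha,\beta]=U_1\cup\dots\cup U_\alpha\cup\{z_1,\dots,z_\beta\},$$

$$\operatorname{tie}(Z)\iff Z\cup\{x,x'\}\sim Z\cup\{x,x',y\}.$$

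To the axioms named in the statement, add $\operatorname{tie}([0,n_0])$ and $\neg\operatorname{tie}([0,1])$. For each $i$, also add

$$\operatorname{tie}([0,i])\to\operatorname{tie}([0,\beta_i]),\qquad \operatorname{tie}([m,i])\to\operatorname{tie}([\alpha_i,\beta_i]).$$

Each new axiom is universally quantified over its variables, under two premises. The objects are distinct and lie outside the sets $U_j$. The sets $U_j$ are pairwise disjoint and equally large. These axioms are universal. In part (b) we add the premise that $x$ is the least and $x'$ the greatest of all objects involved, including the members of the $U_j$. The axioms are then flat.

Suppose the resulting set is possible, and take a relation on $\mathcal F$ from Theorem 1. By induction along the orbit, $\operatorname{tie}(Z)$ holds whenever $|Z|\in O$ and $x,x',y$ meet the premises. For the inductive step, write a set of size $g(mu+i)$ as $[\alpha_i,\beta_i]$, or as $[0,\beta_i]$ if $u=0$. Supply any missing $U_j$ and $z_j$ using fresh rationals between $x$ and $x'$, and apply the corresponding axiom. It follows that $1\notin O$.

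Conversely, suppose $1\notin O$. Put $f(1)=0$, and let $f(k+1)=f(k)$ if $k-2\in O$ and $f(k+1)=f(k)+1$ otherwise. We use the following relations.

- For (a), rank sets by $f(|A|)$, breaking ties between singletons by the order on objects. Since $A\succ B$ implies $|A|\ge|B|$, this satisfies (IND).
- For (b), rank sets lexicographically by $(\min A,\max A,f(|A|))$. This satisfies (GF) and (KEL).
- For (c), put $A\succeq B$ if and only if $f(|A|)=f(|B|)$. There are no strict preferences, so (strictIND) holds.

In each case, under the premises, $\operatorname{tie}(Z)$ holds exactly when $|Z|\in O$. So all the axioms are satisfied.

*Part (d).* A set $W\subseteq U$ containing $\min U$ cuts $U$ into consecutive blocks, each beginning at a member of $W$. Let $\chi$ say that, for all such $U$ and $W$, one of the following holds:

- the first block does not have size $n_0$;
- the last block does not have size 1;
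- some $w\in W$ begins a block $B$ that is followed by a block $B'$ with $|B'|\ne g(|B|)$.

The equation $|B'|=g(|B|)$ holds exactly when, for some $i$, the two blocks can be written as $[m,i]$ and $[\alpha_i,\beta_i]$, or as $[0,i]$ and $[0,\beta_i]$. Here the two expressions use separate variables, all parts are disjoint, and all the sets $U_j$ in both expressions are equally large. The negation of the equation therefore needs only universal set quantifiers.

Blocks can be described using quantifiers over members of $U$, so these descriptions and their negations are ESG. Thus $\chi$ is ESG, although it is not flat. It holds on all finite domains exactly when $1\notin O$. It does not mention $\succeq$, and total indifference satisfies (WO) and (strictIND). Hence these axioms together with $\chi$ are possible exactly when $1\notin O$. □

## 6. Conclusion

For flat axioms on weak orders that include one of the independence conditions of Theorem 5, the search for impossibility theorems can be completed to a decision procedure. The procedure rests on three facts:

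- A possible set of ESG axioms has a single neutral model covering all domain sizes.
- Under these independence conditions, that model has a finite definition.
- Flat axioms can be verified against a definition on all domains at once.

Two questions remain. First, our procedure is not efficient, and we have given no explicit estimate for the function $N$. A small bound for short axioms would allow existing SAT encodings to certify possibility directly.

Second, top, bottom, disjoint and intermediate independence may all appear as additional axioms in Theorem 5, but we have not determined which combinations involving them give decidability without the conditions of that theorem. Theorems 1 and 2 apply to these cases unchanged, and reduce the question to one about the lists $\Lambda_k$ and the pairs $\pi(k,l)$.

## References

Barberà, S., Barrett, C. R., & Pattanaik, P. K. (1984). On some axioms for ranking sets of alternatives. *Journal of Economic Theory, 33*.

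Barberà, S., Bossert, W., & Pattanaik, P. K. (2004). Ranking sets of objects. In *Handbook of Utility Theory*, Vol. 2. Kluwer.

Barberà, S., & Pattanaik, P. K. (1984). Extending an order on a set to the power set: Some remarks on Kannai and Peleg's approach. *Journal of Economic Theory, 32*.

Bojańczyk, M., Kiefer, S., & Lhote, N. (2019). String-to-string interpretations with polynomial-size output. In *Proceedings of ICALP*. arXiv:1905.13190.

Bossert, W., Pattanaik, P. K., & Xu, Y. (2000). Choice under complete uncertainty: Axiomatic characterizations of some decision rules. *Economic Theory, 16*.

Büchi, J. R. (1960). Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik, 6*.

Conway, J. H. (1972). Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*. University of Colorado.

Downey, P. J. (1972). Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University.

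Geist, C., & Endriss, U. (2011). Automated search for impossibility theorems in social choice theory: Ranking sets of objects. *Journal of Artificial Intelligence Research, 40*. arXiv:1401.3866.

Gevers, L. (1979). On interpersonal comparability and social welfare orderings. *Econometrica, 47*.

Horbach, M., Voigt, M., & Weidenbach, C. (2017). The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212.

Kannai, Y., & Peleg, B. (1984). A note on the extension of an order on a set to the power set. *Journal of Economic Theory, 32*.

Kelly, J. S. (1977). Strategy-proofness and social choice functions without single-valuedness. *Econometrica, 45*.

Klaedtke, F., & Rueß, H. (2003). Monadic second-order logics with cardinalities. In *Proceedings of ICALP*.

Libkin, L. (2004). *Elements of Finite Model Theory*. Springer.

Maly, J. (2022). Ranking sets of objects: The complexity of avoiding impossibility results. *Journal of Artificial Intelligence Research, 73*. arXiv:2104.05425.

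Maly, J., Truszczyński, M., & Woltran, S. (2019). Preference orders on families of sets: When can impossibility results be avoided? *Journal of Artificial Intelligence Research, 66*.

McKinsey, J. C. C. (1943). The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic, 8*.

Nešetřil, J., Prömel, H. J., Rödl, V., & Voigt, B. (1982). Canonical ordering theorems, a first attempt. *Rendiconti del Circolo Matematico di Palermo, Serie II, Supplemento 2*, 193–197.

Parikh, R. J. (1966). On context-free languages. *Journal of the ACM, 13*.

Pattanaik, P. K., & Peleg, B. (1984). An axiomatic characterization of the lexicographic maximin extension of an ordering over a set to the power set. *Social Choice and Welfare, 1*.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society, 30*.

Tang, P., & Lin, F. (2009). Computer-aided proofs of Arrow's and other impossibility theorems. *Artificial Intelligence, 173*.
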